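# Limits on the Added Error of Classifier Combiners with Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the first-order model of Tumer and Ghosh, averaging $N$ classifiers with i.i.d. errors divides the added error, the excess over the Bayes rate, by $N$. This article asks how much more any combiner can achieve. We assume that the classifiers are independent, that their errors are log-concave, and that the combiner commutes with shifts of the outputs, as averages and order statistics do.

When the errors are also independent across classes, the answer is exact. If the classifiers have standard deviations $\sigma_1,\dots,\sigma_N$ on an output, the variance of the combined output is at least $(\sum_m1/\sigma_m)^{-2}$. For identical classifiers the largest possible gain is therefore $N^2$, and the *min* combiner attains it for exponential errors.

When the class errors are only uncorrelated, no bound in terms of $N$ exists. We construct jointly log-concave errors on $L$ classes for which a combiner divides the added error at one given boundary by at least $\exp(c\sqrt{\ln L\,\ln N})$ if $N\ge3$, and by a factor of order $\ln L/\ln\ln L$ if $N=2$. In particular, the difference of two i.i.d. log-concave vectors can almost determine a coordinate of their sum. For i.i.d. classifiers with uncorrelated class errors of equal variance, we also show that the gain at any boundary is $O(N^2L^2)$, and that the reduction factor averaged over all pairs of classes is at least $c/N^2$. The exact dependence on $L$ remains open.

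## 1 Introduction

Pooling the outputs of several classifiers usually gives a lower error rate than using one of them. Tumer and Ghosh [17] explained this by relating the added error to the second moment of the decision boundary around the Bayes boundary. For $N$ unbiased classifiers with i.i.d. errors, averaging multiplies the added error by $1/N$. An order statistics combiner multiplies it by a factor $\alpha$ that depends on the rank and on the error distribution. Their analysis treats the errors on different classes as independent, and it involves only the two classes that dominate near the boundary.

Later work studied weighted averages in the same framework [7] and compared fixed rules under Gaussian and uniform errors [11]. Stacking [19] and decision templates [12] allow the combined output for one class to depend on the outputs for all classes. This raises two questions. How small can the reduction factor be made by any rule? Can the outputs for the other classes help?

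Some restriction on the errors is needed. For errors equal to $\pm1$ with equal probability, the *max* combiner already has exponentially small variance. We assume log-concavity, which covers Gaussian, uniform, Laplace, logistic and exponential errors.

For a known error distribution, the best shift-equivariant rule is the Pitman estimator [15]. Kagan, Yu, Barron and Madiman [9] showed that, in one dimension, $N$ times its variance does not increase with $N$. Variances of order $N^{-2}$ are classical for densities with jumps [8]. Compton and Valiant [4] and Wang and Gao [18] attain the best one-dimensional rates, up to logarithmic or constant factors, for classes of symmetric distributions that include the symmetric log-concave ones. These results give neither an exact worst-case constant nor the behavior when the number of classes grows.

For independent classifiers with log-concave errors, this article provides:

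- the exact limit of combining when class errors are independent, for every $N$ and for classifiers of unequal quality (Theorem 1);
- an example with uncorrelated class errors in which the gain at one boundary grows without bound with the number of classes, even for two classifiers (Theorem 2); and
- bounds on such gains for i.i.d. classifiers with uncorrelated class errors of equal variance (Theorem 3).

The order of magnitude in Theorem 1 follows from a routine total variation argument, so its content is the exact constant. Theorem 2 shows that the one-dimensional picture fails in high dimension. To our knowledge both results are new.

Section 2 sets up the model. Section 3 treats independent class errors, and Section 4 gives the construction. Section 5 bounds the gain available from other classes, and Section 6 discusses the results.

## 2 Boundary Offsets and General Combiners

Let $p(x)\in\mathbb R^L$ be the vector of posterior class probabilities. Near a boundary, classifier $m$ outputs $p(x)+\eta^m$, where $\eta^m\in\mathbb R^L$ is a zero-mean error. Throughout, $N,L\ge2$ and the vectors $\eta^1,\dots,\eta^N$ are independent.

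A **combiner** is a measurable map $T:(\mathbb R^L)^N\to\mathbb R^L$ such that

$$T(y^1+\theta,\dots,y^N+\theta)=T(y^1,\dots,y^N)+\theta\qquad\text{for all }\theta\in\mathbb R^L. \tag{1}$$

It may depend on the error distribution. Condition (1) says that it has no prior knowledge of the posteriors. Weighted averages and order statistics satisfy it.

By (1), the combined output is $p(x)+T$, where from now on $T$ stands for $T(\eta^1,\dots,\eta^N)$. Consider the boundary between classes $i$ and $j$, and let $s>0$ be the slope of $p_j-p_i$ there. In the first-order model of [17], the boundary offset is $b=(T_i-T_j)/s$ and the added error is

$$E^T_{add}=\frac s2\,\mathbb E b^2=\frac{\mathbb E(T_i-T_j)^2}{2s}. \tag{2}$$

We take (2) as the definition of the added error. For identically distributed classifiers, the **reduction factor** is

$$\alpha_{ij}=\frac{\mathbb E(T_i-T_j)^2}{\mathbb E(\eta^1_i-\eta^1_j)^2}.$$

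Its reciprocal is the gain. Averaging gives $\alpha_{ij}=1/N$.

A density is log-concave if it equals $e^{-V}$ for a convex $V$, which may take the value $+\infty$. It is **isotropic** if it has zero mean and identity covariance. We use the following published facts.

- **(F1)** Marginals and invertible affine images of log-concave densities are log-concave. A real isotropic log-concave variable has density at most $1$, is nonpositive with probability at most $1-1/e$, and has sixth moment bounded by an absolute constant [13].
- **(F2)** If $X$ has log-concave density $f$ on $\mathbb R^L$, then $\mathbb E\ln(\|f\|_\infty/f(X))\le L$ [2].
- **(F3)** If $f$ is also isotropic, then $\|f\|_\infty\le C^L$. This is the slicing theorem of Klartag and Lehec [10]. It is used only in Section 5.2.

The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

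## 3 Combining with Independent Class Errors

### 3.1 Background

Call a density $f=e^{-V}$ on $\mathbb R$ *regular* if it has zero mean, $V$ is smooth, and $V''$ lies between two positive constants. Let $X$ have this density, with variance $\sigma^2$. Its Stein kernel [16] is

$$\tau(x)=\frac1{f(x)}\int_x^\infty y f(y)\,dy .$$

This function is smooth and positive, and $\mathbb E\tau(X)=\sigma^2$. It is bounded, because $|V'(y)|$ grows at least linearly in $|y|$. Differentiating gives $\tau'=V'\tau-x$, and then

$$-\tau''+V'\tau'+V''\tau=1. \tag{3}$$

These derivatives grow at most polynomially, so the integrations by parts below have no boundary terms.

**Lemma 1.** *Let $g=\tau/\sigma$, and let $\xi$ be a standard exponential variable. For every $a>0$, with functions evaluated at $X$,*

$$\mathbb E\big[g'^2\,\mathbf 1_{\{g<a\}}+V''\min(g,a)^2\big]\le\sigma^{-1}\,\mathbb E\min(g,a), \tag{4}$$

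$$\mathbb E\min(g,a)\ge\mathbb E\min(\sigma\xi,a). \tag{5}$$

Inequality (5) says that $\tau(X)$ is smaller in convex order than an exponential variable with the same mean. In dimension one, this strengthens the second-moment bound of Chen and Klartag [3].

*Proof.* Multiply (3) by $\min(\tau,a\sigma)f$ and integrate by parts:

$$\mathbb E\big[\tau'^2\mathbf 1_{\{\tau<a\sigma\}}+V''\tau\min(\tau,a\sigma)\big]=\mathbb E\min(\tau,a\sigma).$$

Use $\tau\ge\min(\tau,a\sigma)$ and divide by $\sigma^2$. This gives (4).

For (5), let $Q$ be the quantile function of $X$, and put $J=f\circ Q=1/Q'$ and $M(u)=\int_u^1Q$. Then $\tau\circ Q=M/J$. Both $M$ and $J$ vanish at $0$ and $1$, and $J$ is concave because $J'=-V'\circ Q$.

Fix $y>0$, and let $I=(u_0,u_1)$ be a component of the open set $\{M>yJ\}$. At both endpoints $M=yJ$. Let $\ell$ be the affine function that agrees with $M$ there. Concavity gives $yJ\ge\ell$ on $I$. If $\bar Q$ is the mean of $Q$ over $I$, then $(M-\ell)'=\bar Q-Q$, and so

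$$\int_I\Big(\frac MJ-y\Big)du\le\int_I(M-\ell)\,Q'\,du=\int_I(Q-\bar Q)^2\,du=|I|\operatorname{Var}Q(u_0+|I|U),$$

where $U$ is uniform on $(0,1)$.

The last variance is at most $\sigma^2$. This is the known fact that truncating a log-concave variable reduces its variance, and it can be seen as follows. Since $J$ is concave and nonnegative, $J(u_0+|I|u)\ge|I|J(u)$. Hence the derivative of $Q(u_0+|I|u)$ is at most $Q'(u)$, and $Q(u_0+|I|U)$ is a $1$-Lipschitz function of $Q(U)$.

Summing over the components, the function $D(y)=\mathbb E(\tau-y)_+$ satisfies

$$D(y)\le\sigma^2\,\mathbb P(\tau>y)=-\sigma^2D'(y)$$

for almost every $y$. Since $D(0)=\sigma^2$, we get $D(y)\le\sigma^2e^{-y/\sigma^2}$. Thus

$$\mathbb E\min(\tau,y)=\sigma^2-D(y)\ge\mathbb E\min(\sigma^2\xi,y).$$

Taking $y=a\sigma$ gives (5). ∎

### 3.2 Combining a Single Output

We now apply a Cramér–Rao argument in which the joint density is weighted by the smallest of the scaled Stein kernels. The last step is the comparison with exponential lifetimes used for series systems in reliability theory [1].

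**Lemma 2.** *Let $X_1,\dots,X_N$ be independent real variables with log-concave densities and standard deviations $\sigma_1,\dots,\sigma_N$. Let $T:\mathbb R^N\to\mathbb R$ be measurable, with $T(x+\theta\mathbf 1)=T(x)+\theta$ for all real $\theta$. Then*

$$\operatorname{Var}T(X)\ge S^{-2},\qquad S=\sum_{m=1}^N\frac1{\sigma_m}.$$

*Proof.* We may assume that $\mathbb ET^2<\infty$. Write $T(x)=\bar x+\phi(x-\bar x\mathbf 1)$, where $\bar x$ is the average of the coordinates. By truncation it suffices to treat bounded $\phi$.

Convolve each density with a Gaussian of variance $\epsilon$, multiply by $e^{-\epsilon x^2}$, and normalize. The new potential is smooth, with second derivative in $[2\epsilon,2\epsilon+1/\epsilon]$. As $\epsilon\to0$, the new density converges to the old one in $L^1((1+x^2)dx)$, so $\operatorname{Var}T$ and each $\sigma_m$ converge. Translating the coordinates by constants preserves the hypothesis on $T$. We may therefore assume that every density $e^{-V_m}$ is regular.

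Let $g_m$ be the function of Lemma 1 for $X_m$, and define

$$\kappa(x)=\min_m g_m(x_m),\qquad V(x)=\sum_mV_m(x_m),\qquad \partial=\sum_m\frac{\partial}{\partial x_m},\qquad q=\kappa\,\partial V-\partial\kappa .$$

We have $\partial(\kappa e^{-V})=-qe^{-V}$ and $\partial T=1$. Integration along lines parallel to $\mathbf 1$ gives

$$\mathbb Eq=0,\qquad \mathbb E[qT]=\mathbb E\kappa. \tag{6}$$

It also gives $\mathbb E[\kappa^2(\partial V)^2]=\mathbb E[2\kappa\,\partial\kappa\,\partial V+\kappa^2\partial^2V]$. Expanding the square in $q$, we obtain

$$\mathbb Eq^2=\mathbb E\Big[(\partial\kappa)^2+\kappa^2\sum_mV_m''\Big].$$

Put $a_m=\min_{l\ne m}g_l(X_l)$. This variable is independent of $X_m$, and $\kappa=\min(g_m,a_m)$. For each value $a$, the set $\{g_m=a,\ g_m'\ne0\}$ is countable. Hence, almost surely, all the derivatives involved in a tie vanish, and

$$(\partial\kappa)^2=\sum_mg_m'^2\,\mathbf 1_{\{g_m<a_m\}}.$$

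Applying (4) conditionally on $a_m$ and summing over $m$ yields $\mathbb Eq^2\le S\,\mathbb E\kappa$. By (6) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}T\ge\frac{(\mathbb E\kappa)^2}{\mathbb Eq^2}\ge\frac{\mathbb E\kappa}{S}.$$

Finally, let $\xi_1,\dots,\xi_N$ be independent standard exponentials. By (5), we can replace the variables $g_m(X_m)$ by $\sigma_m\xi_m$, one at a time, without increasing the expected minimum. Therefore $\mathbb E\kappa\ge\mathbb E\min_m\sigma_m\xi_m=1/S$. ∎

### 3.3 Error Reduction

Lemma 2 also controls combiners that read the outputs for all classes.

**Theorem 1.** *Suppose that the $NL$ errors $\eta^m_k$ are independent, with log-concave densities and standard deviations $\sigma_{k,m}$. Put $S_k=\sum_m1/\sigma_{k,m}$. Every combiner satisfies*

$$E^T_{add}\ge\frac{S_i^{-2}+S_j^{-2}}{2s}. \tag{7}$$

*For every choice of the $\sigma_{k,m}$, equality holds for some such errors and some combiner. For identically distributed classifiers, the smallest possible reduction factor is exactly $1/N^2$.*

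*Proof.* Let $\bar\eta_k$ be the average of the errors on class $k$. Let $\mathcal D_k$ be the collection of differences $\eta_k^m-\eta_k^1$, and let $\mathcal D=(\mathcal D_1,\dots,\mathcal D_L)$. By (1), $T-\bar\eta$ is a function of $\mathcal D$. Since the classes are independent,

$$\mathbb E(T_i-T_j)^2\ge\mathbb E\operatorname{Var}(\bar\eta_i-\bar\eta_j\mid\mathcal D)=\sum_{k\in\{i,j\}}\operatorname{Var}\big(\bar\eta_k-\mathbb E[\bar\eta_k\mid\mathcal D_k]\big).$$

Lemma 2 applies to each term on the right, and (7) follows.

For equality, take $\eta_k^m=\sigma_{k,m}(\xi_{k,m}-1)$ with independent standard exponentials, and

$$T_k(y)=\min_m\,(y_k^m+\sigma_{k,m})-1/S_k.$$

The combined errors are independent centered exponentials with variances $S_k^{-2}$. ∎

When all the $\sigma_{k,m}$ are equal, the constants in this combiner do not affect the decision, and it is the *min* combiner of [17]. Thus that rule, with exponential errors, achieves the largest reduction possible in this model.

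For unequal classifiers, the best weighted average has variance $(\sum_m\sigma_m^{-2})^{-1}$. Non-linear combining can at best replace the $\ell_2$ norm of $(1/\sigma_m)_m$ by its $\ell_1$ norm.

## 4 Combining with Uncorrelated Class Errors

### 4.1 Introduction

We now keep the classifiers i.i.d. and allow dependence between the classes. The idea of the construction can be described informally.

Suppose that the error on one output is nearly a sum of squares of the errors on many other outputs. The combiner estimates those errors, squares the estimates, and subtracts. Its residual error comes mainly from products of an estimation error with an *average* of $N$ errors, and this gains a further factor of order $N$ in variance.

A long sum of squares is nearly Gaussian. It can therefore serve as an input to another stage of the same kind. The difficulty is to keep the joint density log-concave. We do so with a slight tilt of the inputs and the standard device of placing an exponential density on the epigraph of a convex function.

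### 4.2 Adding One Stage

Fix $N\ge2$. A **block** of dimension $d$ consists of two objects:

- a random vector $W\in\mathbb R^d$ with a log-concave density, whose first coordinate $t$ has mean $0$ and variance $1$;
- a measurable function $\Delta:(\mathbb R^d)^N\to\mathbb R$ with $\Delta(w^1+\theta,\dots,w^N+\theta)=\Delta(w^1,\dots,w^N)+\theta_1$ for all $\theta\in\mathbb R^d$.

Evaluate $\Delta$ on independent copies $W^1,\dots,W^N$. Let $\bar t$ be the average of their first coordinates, and put $R=\bar t-\Delta$. The block has **type $(a,\epsilon)$** if

$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=a,\qquad\mathbb E[R\Delta]=0,\qquad\mathbb E\Delta^4<\infty,$$

and the fourth cumulant of $t$ and all joint fourth cumulants of $(R,\Delta)$ are at most $\epsilon$ in absolute value.

In such a block $\mathbb ER^2=1/N-a$, so $a\le1/N$. A standard Gaussian with $\Delta=\bar t$ is a block of dimension $1$ and type $(1/N,\epsilon)$ for every $\epsilon>0$.

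Define

$$\Phi(a)=\frac{2a}N-a^2.$$

This function increases on $[0,1/N]$, from $0$ to $1/N^2$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1/(C_0N)$. If there is a block of dimension $d$ and type $(a,\epsilon)$, then there is a block of dimension at most $C_0\epsilon^{-5}d$ and type $(a',\epsilon)$, with*

$$a'\le\Phi(a)+C_0\epsilon .$$

*Proof.* The constants $C$ below do not depend on $C_0$, which is chosen last.

*Step 1: estimating the squares.* Put

$$A=\frac1N\sum_m(t^m)^2,\qquad Z_0=a+\frac1N\sum_m(t^m-\Delta)^2 .$$

The function $Z_0$ is unchanged by a common shift of its $N$ arguments, and $A-Z_0=2R\Delta+\Delta^2-a$. The hypotheses on the block give

$$\mathbb E[R^2\Delta^2]\le a(1/N-a)+\epsilon,\qquad\mathbb E[R\Delta^3]\le\epsilon,\qquad\mathbb E\Delta^4\le3a^2+\epsilon .$$

Therefore

$$\mathbb E(A-Z_0)^2=4\,\mathbb E[R^2\Delta^2]+4\,\mathbb E[R\Delta^3]+\mathbb E\Delta^4-a^2\le2\Phi(a)+9\epsilon. \tag{8}$$

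*Step 2: tilting.* Let $f$ be the density of $W$. Let $\nu$ be the probability distribution with density proportional to $\omega f$, where

$$\omega=e^{-\epsilon t^2}\,\mathbf 1_{\{\epsilon t^2\le1\}}.$$

A subscript $\nu$ will indicate that the $N$ copies are drawn independently from $\nu$.

We have $1-\epsilon t^2\le\omega\le1$, so $\mathbb E\omega\ge1-\epsilon$. The density of $N$ tilted copies relative to $N$ original copies is thus at most $(1-\epsilon)^{-N}\le1+2N\epsilon$.

Set $Z=\min(Z_0,1/\epsilon)$, which is again shift-invariant. Under $\nu$, both $A$ and $Z$ lie in $[0,1/\epsilon]$, and $|A-Z|\le|A-Z_0|$. By (8),

$$\mathbb E_\nu(A-Z)^2\le(1+2N\epsilon)\big(2\Phi(a)+9\epsilon\big)\le2\Phi(a)+20\epsilon. \tag{9}$$

By (F1), $\mathbb E_\nu t^4\ge\mathbb Et^4-\epsilon\,\mathbb Et^6\ge3-C\epsilon$. Also $\mathbb E_\nu t^2\le1/(1-\epsilon)$. Hence

$$v:=\operatorname{Var}_\nu(t^2)\ge2-C\epsilon. \tag{10}$$

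*Step 3: removing the correlation.* We have $\operatorname{Var}_\nu A=v/N$ and $2\Phi(a)\le2/N^2\le1/N$. For large $C_0$, (9) and (10) therefore give

$$\operatorname{Var}_\nu(A-Z)\le\tfrac34\operatorname{Var}_\nu A.$$

By the triangle inequality, the standard deviation of $Z$ is at least one eighth that of $A$. So the regression coefficient $\beta=\operatorname{Cov}_\nu(A,Z)/\operatorname{Var}_\nu Z$ satisfies $|\beta|\le8$. Put

$$G=\beta(Z-\mathbb E_\nu Z),\qquad Y=A-\mathbb E_\nu A-G.$$

Under $\nu$, the variables $G$ and $Y$ are centered, uncorrelated, and bounded in absolute value by $9/\epsilon$. Since regression minimizes the residual variance, (9) gives

$$\mathbb E_\nu Y^2\le2\Phi(a)+20\epsilon. \tag{11}$$

*Step 4: the new vector.* Let $n=\lceil C_1\epsilon^{-5}\rceil$, where $C_1\ge1$ is an absolute constant fixed in Step 5. Draw $W_1,\dots,W_n$ independently from $\nu$, with first coordinates $t_1,\dots,t_n$. With an independent standard exponential $\xi$, set

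$$u=\sum_{l=1}^nt_l^2+\frac\xi\epsilon .$$

Given the $W_l$, the density of $u$ is $\epsilon\exp(-\epsilon u+\epsilon\sum_lt_l^2)$ on $u\ge\sum_lt_l^2$. The factor $\exp(\epsilon\sum_lt_l^2)$ cancels the tilts exactly. The joint density of $(u,W_1,\dots,W_n)$ is thus proportional to

$$e^{-\epsilon u}\;\mathbf 1_{\{u\ge\sum_lt_l^2\}}\prod_{l=1}^nf(w_l)\,\mathbf 1_{\{\epsilon t_l^2\le1\}} .$$

Every factor is log-concave.

Let $\gamma^2=\operatorname{Var}u=nv+\epsilon^{-2}$, and note that $\gamma^2\ge n$. The new vector is

$$W'=(t',W_1,\dots,W_n),\qquad t'=(u-\mathbb Eu)/\gamma.$$

It is log-concave, and its dimension is $nd+1\le C_0\epsilon^{-5}d$.

*Step 5: the new estimate.* The $N$ copies of $W'$ contain $n$ independent $N$-tuples drawn from $\nu$, one for each $l$. Let $G_l$ and $Y_l$ be the values of $G$ and $Y$ on the $l$th tuple. Define

$$R'=\frac1\gamma\sum_lG_l,\qquad\Delta'=\bar t'-R' .$$

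Since $G$ is shift-invariant, $\Delta'$ has the required shift property. If $\bar\xi$ is the average of the $N$ copies of $\xi$, then

$$\Delta'=\frac1\gamma\Big(\sum_lY_l+\frac{\bar\xi-1}\epsilon\Big).$$

Thus $\mathbb E\Delta'=0$ and $\mathbb E[R'\Delta']=0$. By (10) and (11),

$$a'=\mathbb E\Delta'^2\le\frac{\mathbb E_\nu Y^2}v+\frac1{n\epsilon^2}\le\Phi(a)+C\epsilon .$$

Both $\gamma t'$ and $\gamma(R',\Delta')$ are sums of $n+1$ independent centered terms, each with fourth moments at most $C\epsilon^{-4}$. Cumulants add over independent terms. Every fourth cumulant of $t'$ or of $(R',\Delta')$ is therefore at most

$$\frac{C(n+1)\epsilon^{-4}}{\gamma^4}\le\frac{2C}{n\epsilon^4}$$

in absolute value. This is at most $\epsilon$ when $C_1$ is large. Taking $C_0$ large enough completes the proof. ∎

### 4.3 Error Reduction

Repeating the stage $r$ times gives the example.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $r\ge1$ be an integer. Suppose that $N\ge3$ and $L\ge N^{Cr^2}$, or that $N=2$ and $L\ge(r+2)^{Cr}$. For any two classes $i\ne j$, there is an isotropic log-concave distribution on $\mathbb R^L$ whose coordinates $i$ and $j$ are i.i.d., together with a combiner of $N$ independent classifiers with this error distribution, such that*

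$$\alpha_{ij}\le\begin{cases}(2/N)^{r+1}&\text{if }N\ge3,\\[2pt]1/(r+2)&\text{if }N=2.\end{cases} \tag{12}$$

*Proof.* Start from the Gaussian block and apply Lemma 3 $r$ times with the same $\epsilon$. This gives a block of dimension $d\le(C_0\epsilon^{-5})^r$ and type $(a_r,\epsilon)$, where

$$a_0=1/N,\qquad a_{k+1}\le\Phi(a_k)+C_0\epsilon .$$

If $N\ge3$, take $\epsilon=(2/N)^r/(3C_0N)$. Since $\Phi(a)\le2a/N$ and $2/N\le2/3$,

$$a_r\le\frac{(2/N)^r}N+3C_0\epsilon=(2/N)^{r+1}.$$

With this $\epsilon$ we have $2d\le N^{Cr^2}$.

If $N=2$, take $\epsilon=1/(C_0(r+2)^3)$, so that $2d\le(r+2)^{Cr}$. We have

$$\frac1{k+3}-\Phi\Big(\frac1{k+2}\Big)=\frac1{(k+3)(k+2)^2}\ge C_0\epsilon\qquad(0\le k<r).$$

Since $\Phi$ is increasing, induction gives $a_k\le1/(k+2)$ for all $k\le r$.

Center the final block, and apply the Gram–Schmidt procedure to its coordinates, starting with $t$. This invertible affine map fixes $t$ and makes the block isotropic. Composing $\Delta$ with the inverse map preserves its shift property and its distribution.

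Form the error vector from two independent copies of this block and $L-2d$ independent standard Gaussians. Assign the two first coordinates to classes $i$ and $j$. For each of these two classes, combine by applying $\Delta$ to the outputs in its block. For every other class, use the average. This map satisfies (1). The errors $T_i$ and $T_j$ are independent and centered, with variance $a_r$, so $\alpha_{ij}=a_r$. ∎

Choosing $r$ as large as $L$ permits, and using the average if no $r\ge1$ is permitted, gives

$$\alpha_{ij}\le\exp\big(-c\sqrt{\ln L\,\ln N}\big)\quad(N\ge3),\qquad\alpha_{ij}=O\Big(\frac{\ln\ln L}{\ln L}\Big)\quad(N=2,\ L\to\infty).$$

The errors can be multiplied by any positive constant without changing $\alpha_{ij}$. They then have the same means, variances and correlations as the i.i.d. errors of [17].

By Theorem 1, a combiner that reads only outputs $i$ and $j$ has $\alpha_{ij}\ge1/N^2$ for these same errors. All of the improvement beyond $N^2$ comes from the other classes.

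Table 1 lists the iterates of $\Phi$ starting from $1/N$. Letting $\epsilon\to0$, the construction achieves any factor above the corresponding iterate when there are enough classes.

**Table 1: Reduction factors with independent and with uncorrelated class errors (rounded).**

| $N$ | Average | Limit for independent classes | 2 stages | 3 stages | 4 stages |
|---|---|---|---|---|---|
| 2 | .5000 | .2500 | .1875 | .1523 | .1291 |
| 3 | .3333 | .1111 | .0617 | .0373 | .0235 |
| 5 | .2000 | .0400 | .0144 | .0056 | .0022 |

The case $N=2$ has a purely probabilistic reading. In a block, $R$ is a function of $W^1-W^2$, and $t^1+t^2=2R+2\Delta$. So for every $\rho>0$ there are i.i.d. isotropic log-concave vectors, in a sufficiently high dimension, such that

$$\mathbb E\operatorname{Var}(t^1+t^2\mid W^1-W^2)\le\rho\operatorname{Var}(t^1+t^2).$$

In dimension one, Lemma 2 shows that the smallest possible ratio is exactly $1/2$.

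## 5 Limits on the Gain from Other Classes

The construction uses many classes to improve one boundary. We now show that a large gain needs many classes and cannot be obtained at all boundaries together. In this section $X,X^1,\dots,X^N$ are i.i.d. error vectors with an isotropic log-concave density $f=e^{-V}$ on $\mathbb R^L$, and $T$ is any combiner.

### 5.1 A Single Boundary

We bound the effect of a small shift in total variation. Gradient estimates of this order for log-concave densities are known (see [6]), and we include a short argument.

Take $f$ upper semicontinuous, and let $K=\{f\ge e^{-10L}\|f\|_\infty\}$. This set is closed and convex. By (F2) and Markov's inequality, it has probability at least $0.9$.

The set $K$ contains every $x$ with $|x|\le1/4$. Otherwise it would lie in a half-space $\{\langle\cdot,e\rangle\le1/4\}$ with $|e|=1$. By (F1), that half-space has probability at most $1-1/e+1/4<0.9$.

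Let $x\in K$ and $0<\lambda\le1/2$. For every $w$, log-concavity gives

$$f((1-\lambda)w+\lambda x)\ge f(w)^{1-\lambda}f(x)^\lambda\ge e^{-10L\lambda}f(w).$$

The density of $(1-\lambda)X+\lambda x$ is therefore at most $(1-\lambda)^{-L}e^{10L\lambda}f\le e^{12L\lambda}f$. Its total variation distance from $f$ is at most $12L\lambda$.

Let $z$ be a unit vector. Apply this estimate with $x=0$ and with $x=z/4$, use the triangle inequality, and rescale by $1/(1-\lambda)$. With $\theta=\lambda/(4(1-\lambda))$ we get

$$d_{TV}(X,X+\theta z)\le24L\lambda\le96L\theta .$$

This covers $0<\theta\le1/4$, and the final bound is trivial for larger $\theta$.

Now take $z=(e_i-e_j)/\sqrt2$ and $U=\langle T,z\rangle$, so that $\alpha_{ij}=\mathbb EU^2$. Shifting all $N$ error vectors by $\theta z$ shifts $U$ by $\theta$. Hence

$$\mathbb P(y-\theta<U\le y)\le d_{TV}(U,U+\theta)\le96NL\theta$$

for all $y$. Thus $U$ has a density bounded by $96NL$. Among such densities the uniform one has the smallest variance, so

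$$\alpha_{ij}\ge\frac1{12\,(96NL)^2}. \tag{13}$$

### 5.2 All Boundaries Together

Here we use differential entropy, denoted by $h$. The convexity step is that of Cover and Zhang [5]; related bounds for differences of log-concave vectors appear in [14].

Let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\zeta(x)=\langle x,\mathbf 1\rangle/\sqrt L$. Put

$$\mathcal D=(X^2-X^1,\dots,X^N-X^1),\qquad\zeta_1=\zeta(X^1),\qquad H=h(\pi X^1\mid\mathcal D,\zeta_1).$$

Let $\bar\alpha$ be the average of $\alpha_{ij}$ over all pairs $i<j$. Since $\sum_{i<j}(T_i-T_j)^2=L|\pi T|^2$, we have $\bar\alpha=\mathbb E|\pi T|^2/(L-1)$. By (1), $\pi T$ differs from $\pi X^1$ by a function of $\mathcal D$. The Gaussian maximizes entropy for a given second moment, and so

$$H\le\frac{L-1}2\big(\ln\bar\alpha+C\big). \tag{14}$$

The chain rule gives

$$Nh(X)=h(\mathcal D,\zeta_1)+H. \tag{15}$$

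Given $X^1,\dots,X^N$, draw $X^0$ from the conditional distribution of $X$ given $\zeta(X)=\zeta_1$. Then $X^0$ has density $f$. Define

$$\tilde X^m=\Big(1-\frac1N\Big)X^m+\frac1NX^0.$$

By convexity, $\mathbb EV(\tilde X^m)\le\mathbb EV(X)=h(X)$. Since relative entropy is nonnegative,

$$h(\tilde X^1,\dots,\tilde X^N)\le\sum_m\mathbb EV(\tilde X^m)\le Nh(X). \tag{16}$$

The differences of the $\tilde X^m$ equal $(1-1/N)\mathcal D$, and $\zeta(\tilde X^1)=\zeta_1$. The left side of (16) therefore equals

$$h(\mathcal D,\zeta_1)+(N-1)L\ln(1-1/N)+h(\pi\tilde X^1\mid\mathcal D,\zeta_1).$$

The middle term is at least $-L$. Conditioning on all of $X^1,\dots,X^N$ can only decrease the last term, which is thus at least $h(\pi X\mid\zeta(X))-(L-1)\ln N$. Comparing with (15), we obtain

$$H\ge h(X)-h(\zeta(X))-(L-1)\ln N-L .$$

By (F3), $h(X)\ge-\ln\|f\|_\infty\ge-CL$. Since $\zeta(X)$ has unit variance, $h(\zeta(X))\le C$. Combining these bounds with (14), and using $L\le2(L-1)$, gives $\bar\alpha\ge c/N^2$. Together with (13), this proves the following.

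**Theorem 3.** *For i.i.d. classifiers whose error vector has an isotropic log-concave density on $\mathbb R^L$, every combiner satisfies*

$$\min_{i<j}\alpha_{ij}\ge\frac c{N^2L^2},\qquad\binom L2^{-1}\sum_{i<j}\alpha_{ij}\ge\frac c{N^2},$$

*where $c>0$ is an absolute constant.*

The second bound is sharp up to the constant, by the exponential example of Theorem 1.

## 6 Discussion

For independent classifiers with log-concave errors, the answer to how far the factor $1/N$ of [17] can be improved depends on the relation between the classes. Under independence across classes, the limit is exactly $1/N^2$, and an order statistics combiner reaches it for exponential errors. If independence is weakened to zero correlation, two classifiers can remove an arbitrarily large fraction of the added error at one boundary, provided that there are enough classes. Variances and correlations cannot distinguish these two situations.

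Theorems 2 and 3 also show how many classes a given power of $N$ requires, for isotropic log-concave errors. For fixed $p>2$ and $N\ge4$, a reduction factor of $N^{-p}$ is attainable with $L=N^{O(p^2)}$ classes. It is impossible unless $L\ge cN^{(p-2)/2}$. Polynomially many classes are thus necessary and sufficient for each fixed power.

We have not determined the exact dependence on $L$. For fixed $N$, the construction gives a gain that grows more slowly than any power of $L$, while Theorem 3 allows polynomial growth. The construction also changes character at $N=2$, where $\Phi'(0)=1$ and the stages no longer contract geometrically. Whether two classifiers are inherently weaker in this respect is open.

Finally, all the results concern the first-order added error (2) and combiners that satisfy (1). The lower bounds hold even when the error distribution is known, and the combiner of Theorem 2 relies on that knowledge. The example is designed to be extreme, and we do not claim that trained classifiers have errors of this form. It shows that the dominant classes alone do not determine the best attainable added error, unless the dependence between classes is restricted further.
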